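# How Many Agents Must Shirk? A Sharp Exponent for Tree Based Referrals in Crowd Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowd sensing platform that grows by referrals needs its members both to recruit and to work. These goals conflict, because recruits compete with their recruiters for tasks. We study the conflict in the queueing game of Kandhway and Kotnis, with a fixed reward per task and identical agents whose known cost of effort $x$ is proportional to $x^\sigma$. An agent shirks if her pure equilibrium effort is below a fixed fraction of her effort in the contest without reward sharing. For every $\sigma>1$, we find the critical exponent for the number of shirkers when recruiting must never hurt the recruiter. If $\kappa>\kappa^*$, some mechanism has at most $(\log n)^\kappa$ shirkers on every sufficiently large referral tree with $n$ agents. If $\kappa<\kappa^*$, no mechanism does. Here $\kappa^*=1/\theta^*\approx4.41$, where $\theta^*$ solves $\theta\,\Gamma(\frac{1-\theta}{2})^2=\Gamma(1-\theta)$. The exponent depends neither on $\sigma$ nor on the fraction that defines shirking. For linear costs, with a reward above the unit cost, nobody needs to shirk on sufficiently large trees.

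## I. Introduction

Participatory sensing depends on reaching many people, most of whom the platform cannot contact itself. A common remedy is to let members invite their acquaintances and to pay them part of what these recruits earn. The winners of the 2009 DARPA Network Challenge used such passive rewards, decreasing geometrically along the referral chain [1]. Multi level marketing uses similar rules [2].

Kandhway and Kotnis [3] asked what these rules do to effort. In their model, agents on a given referral tree compete for a stream of tasks at linear cost. They computed the equilibria and found that agents with large passive rewards free ride. They argued that a mechanism for recruiting should not discourage work. Their analysis leaves open whether such a mechanism exists.

Related work treats parts of this question. Nath and Narayanaswamy [4] design reward shares for a fixed hierarchy. Babaioff et al. [5] and Chen and Li [6] encourage agents to recruit their competitors, with winning chances that do not depend on a choice of effort. Shi et al. [7] divide a fixed budget so that inviting is a dominant strategy, and observe that equal division fails to do this. Zheng et al. [8] add costless contributions and some resistance to false identities. Shi and Hao [9] combine invitations with costly participation, but their mechanism that induces full invitation may pay the whole prize several times. None of these works determines how many agents can be kept at work when the budget is fixed and recruiting must be safe on every tree.

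In this paper we answer this question, up to a factor $(\log n)^{o(1)}$ in the number of shirkers, for identical agents with a known power cost. The obstacle is simple. With strictly convex costs, a working agent in a crowd of size $m$ keeps a surplus of order at least $1/m$. If she could have stopped the growth of the crowd at that size, she must still receive this surplus in every larger crowd that she recruits. Along a chain these obligations form a harmonic series, which exceeds any budget. A mechanism must therefore guess where the tree could grow, and weaken the incentive to work there.

We show that on large trees $(\log n)^{\kappa}$ guesses suffice for $\kappa>\kappa^*\approx 4.41$ (Theorem III.6) and do not suffice for $\kappa<\kappa^*$ (Theorem III.9). Our mechanism pays only the agent who completes a task and her ancestors. It pays nothing until the crowd reaches a threshold size. From that size on, it has a unique pure strategy Nash equilibrium (PSNE), recruiting is strictly profitable, and total effort is as close as desired to the maximum possible. The impossibility result covers all reward sharing matrices. We also treat linear costs and general invitation networks. False identities and collusion are outside our model.

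Three ingredients come from elsewhere. Compensating an agent for what she could get by withholding invitations is the principle of diffusion auctions [10]. Reducing a network to its tree of cut vertices follows [9], [10]. The use of Hölder's inequality with exponent $1/(1+\theta)$ follows Arikan's work on guessing [11]. Our guessing problem also resembles root finding in random trees [12], but here the growth is adversarial and the target is the growing tip.

## II. Model

### A. Tasks, Rewards and Utilities

The $n=|T|$ agents form a rooted forest $T$, whose roots were contacted by the platform. Let $T_i$ be the subtree of agent $i$ and let $s_i=|T_i|$. As in [3], tasks join a queue at Poisson rate $\lambda>0$, and agent $i$ tries to capture tasks at a rate $x_i\ge0$, her *effort*. With $X=\sum_i x_i$, agent $j$ completes tasks at rate $\lambda x_j/\max(X,\lambda)$. The queue is stable when $X>\lambda$.

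Each task carries a reward $R$. When $j$ completes it, agent $i$ receives $\delta_{ij}R$, where
$$\delta_{ij}\ge0,\qquad \sum_i\delta_{ij}\le1 .$$
The matrix $\Delta=[\delta_{ij}]$ is *path based* if $\delta_{ij}=0$ whenever $j\notin T_i$. Effort $x$ costs $Cx^\sigma/\sigma$, where $\sigma\ge1$. The cost in [3] is the case $\sigma=1$.

We measure utility in units of $\lambda R$ and rates in units of $(\lambda R/C)^{1/\sigma}$, and again write $\lambda$ for the rescaled arrival rate. For $\sigma=1$ it equals $C/R$. The utility of agent $i$ becomes
$$u_i(x)=W_i(x)-\frac{x_i^\sigma}{\sigma},\qquad W_i(x)=\frac{\sum_j\delta_{ij}x_j}{\max(X,\lambda)} .$$
Note that $\sum_iW_i\le1$. Taking the right derivative in $x_i$ shows that every PSNE satisfies
$$\max(X,\lambda)\,x_i^{\sigma-1}\ \ge\ \delta_{ii}-W_i(x), \tag{1}$$
with equality if $X>\lambda$ and $x_i>0$. Here $0^0=1$.

### B. Recruiting and Shirking

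A *mechanism* assigns to each forest $T$ a matrix $\Delta$ and a PSNE of the resulting game. It may use the whole forest and the names of the agents, which come from a countably infinite set. Write $U_i(T)$ for the equilibrium utility of $i$.

A *pruning of $T$ at $i$* deletes the subtrees of some set of children of $i$, possibly empty. A mechanism is *recruiting* if
$$U_i(T)\ge U_i(T')\quad\text{for all }T,\ i\text{ and all prunings }T'\text{ of }T\text{ at }i .$$
Thus, when efforts are chosen after the forest has formed, inviting all of one's contacts is optimal whomever the others invite. The mechanism is *strictly recruiting on $T$* if the inequality is strict whenever $T'\ne T$.

Our benchmark is the lottery contest [13] with no sharing, in which $\Delta$ is the identity. Put
$$\bar x_n=\Big(\frac{n-1}{n^2}\Big)^{1/\sigma}.$$
Once $(n-1)\bar x_n>\lambda$, it is a PSNE of that contest for everyone to choose $\bar x_n$. Fix $\varepsilon\in(0,1)$. An agent *shirks* if her equilibrium effort is less than $(1-\varepsilon)\bar x_n$, whether the cause is a large passive reward or a small direct one.

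### C. The Critical Exponent and the Tip Score

For $\theta\in(0,1)$, let $p=2/(1+\theta)$ and
$$h(y)=(1+y^{-p})^\theta,\qquad I(\theta)=\int_0^\infty\big(h(y)-1\big)\,dy .$$
We have $p>1$ and $p\theta<1$. Integrating by parts and substituting $u=y^{-p}$ gives
$$I(\theta)=\theta\int_0^\infty u^{-1/p}(1+u)^{\theta-1}du=\theta\int_0^1\big(t(1-t)\big)^{-\frac{1+\theta}2}dt=\frac{\theta\,\Gamma(\frac{1-\theta}2)^2}{\Gamma(1-\theta)} . \tag{2}$$
So $I$ increases continuously and strictly from $0$ to $\infty$. Define $\theta^*$ by $I(\theta^*)=1$, and put $\kappa^*=1/\theta^*$. Logarithms are natural unless a base is shown.

**Tip Score:** Take $\theta=\theta^*$ and let $g(y,b)=y^p/(y^p+b^p)$. Let $i_1,\dots,i_k=i$ be the path from a root to $i$, and set $s_{i_0}=n$. Define
$$Q_T(i)=s_i^{-p}\prod_{l=1}^k g\big(s_{i_l},\,s_{i_{l-1}}-s_{i_l}\big).$$
Our mechanism reduces the direct reward only of agents with a high score.

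## III. Analytical Results

The first lemma shows that effort leaves a surplus to the agent, and that no matrix beats the benchmark in total effort when the queue is stable.

**Lemma III.1.** *Every PSNE of every matrix satisfies (a) $u_i\ge(1-1/\sigma)x_i^\sigma$ for all $i$, and (b) $X\le\max(\lambda,n\bar x_n)$.*

**Proof:** (a) Deviating to $tx_i$, with $0<t<1$, earns a reward of at least $tW_i$. Hence $(1-t)W_i\ge(1-t^\sigma)x_i^\sigma/\sigma$. Letting $t\to1$ gives $W_i\ge x_i^\sigma$.

(b) Suppose $X>\lambda$ and put $z_i=x_i/X$. Since $W_i\ge\delta_{ii}z_i$, (1) gives $x_i^\sigma\le z_i(1-z_i)$. Therefore $\sum_ix_i^\sigma\le1-1/n$, and convexity gives $X/n\le\bar x_n$. ∎

We next prove two properties of the score. Up to and including Theorem III.6, $\theta=\theta^*$.

**Lemma III.2.** *For every forest, $\sum_iQ_T(i)\le1$.*

**Proof:** If positive numbers $y_j$ sum to $s$, then $(s-y_j)^p\ge\sum_{l\ne j}y_l^p$. Hence $\sum_jg(y_j,s-y_j)\le1$.

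Consider a walk that starts at root $j$ with probability $g(s_j,n-s_j)$. At agent $j$ it moves to child $k$ with probability $g(s_k,s_j-s_k)$, and stops with probability $s_j^{-p}\le g(1,s_j-1)$. At each step these probabilities sum to at most one, and we discard the remaining mass. The walk stops at $i$ with probability $Q_T(i)$. ∎

The second property says that most agents along a referral chain would have a high score if they cut the chain.

**Lemma III.3.** *There is an absolute constant $A$ with the following property. Let $v$ be an agent of $T$ and let $S$ be a set of proper ancestors of $v$. For each $i\in S$, let $T^i$ be a pruning at $i$ that deletes $v$. Then for every $M\ge0$,*
$$\sum_{i\in S:\ |T^i|\le M}Q_{T^i}(i)^{-\theta}\le AM .$$

**Proof:** We may assume that $S$ contains all proper ancestors $i_1,\dots,i_r$ of $v=i_{r+1}$, listed from the root. Put $t_0=0$, $t_k=n-s_{i_k}$, $b_k=t_k-t_{k-1}$ and $m_k=|T^{i_k}|$. Then
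$$t_k+1\le m_k\le t_{k+1}. \tag{3}$$
For $0\le j\le k$ and $1\le k\le r$, define
$$q_{j,k}=(m_k-t_k)^{p\theta}\prod_{l=j+1}^k h\Big(\frac{m_k-t_l}{b_l}\Big),$$
where a factor with $b_l=0$ equals $1$. In $T^{i_k}$, the subtree of $i_l$ has $m_k-t_l$ agents for $l\le k$. Hence $Q_{T^{i_k}}(i_k)^{-\theta}=q_{0,k}$.

***Step 1: an integral bound.*** For $b\ge1$ and $0<t\le1$,
$$\frac{1+b^pt^{-p}}{1+b^p}\ge\frac{1+t^{-p}}2 .$$
Also $h(1/b)\ge b^{p\theta}$. It follows that
$$\int_0^1\big[h(t/b)-h(1/b)\big]dt\ge c_0b^{p\theta},\qquad c_0=\int_0^1\Big[\Big(\frac{1+t^{-p}}2\Big)^\theta-1\Big]dt>0 .$$
Since $I(\theta)=1$, we have $\int_0^\infty(h(t/b)-1)\,dt=b$. Therefore, for $y\ge b+1$,
$$\int_0^{y-b}h\big(\max(t,1)/b\big)\,dt\le y-c_0b^{p\theta}. \tag{4}$$

***Step 2: induction along the chain.*** Let $A=\max(1,1/c_0)$. We show by downward induction on $j=r,\dots,0$ that
$$F_j(y):=\sum_{k\ge\max(j,1):\ m_k\le t_j+y}q_{j,k}\le Ay\qquad\text{for all }y\ge0 .$$
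Put $b=b_{j+1}$. If $b=0$, then $j=0$ and $F_0=F_1$, so assume $b\ge1$. The term $k=j$, when present, is at most $\min(y,b^{p\theta})$ by (3). If $j=r$ or $y<b+1$, there are no other terms and we are done.

Otherwise, place mass $q_{j+1,k}$ at the point $m_k-t_{j+1}\ge1$ for each $k>j$. By the induction hypothesis, each interval $[0,t]$ has mass at most $At$. By integration over level sets, the integral of a nonnegative nonincreasing function against these masses is at most $A$ times its Lebesgue integral.

Apply this to the function $h(\max(t,1)/b)\,\mathbf 1_{\{t\le y-b\}}$. By (4), the terms of $F_j(y)$ with $k>j$ sum to at most $Ay-b^{p\theta}$. Adding the term $k=j$ completes the induction. The case $j=0$ is the lemma. ∎

**The Mechanism:** Let $\sigma>1$ and $\kappa>\kappa^*$. Fix $\rho\in((1-\varepsilon)^\sigma,1)$, put $\rho'=\rho(1-1/\sigma)$, and let $n_0$ be a large integer. If $n<n_0$, set $\Delta=0$, so that all efforts and utilities vanish.

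Now let $n\ge n_0$. Call a pruning *admissible* if it has at least $n_0$ agents. For such a forest $T'$, let
$$\omega_{T'}(i)=\min\Big\{1,\ \big((\log|T'|)^\kappa\, Q_{T'}(i)\big)^{-\theta}\Big\}.$$
With both maxima taken over admissible prunings $T'$ of $T$ at $i$, define
$$w_i=\max_{T'}\omega_{T'}(i),\qquad r_i=\frac{\rho'w_i}{n},$$
$$V_i=\rho'\max_{T'}\frac{\omega_{T'}(i)}{|T'|}+\frac{s_i-1}{n\,(n_0+n-s_i)^2}. \tag{5}$$
The utility of $i$ will be $V_i$, of which $r_i$ is her surplus from working. The remainder $P_i=V_i-r_i$ is nonnegative, and is zero for a leaf.

The function $\psi(z)=z^\sigma\big(\frac1{1-z}-\frac1\sigma\big)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. So there are unique $X>0$ and $z_i\in(0,1)$ with
$$X^\sigma\psi(z_i)=r_i,\qquad\sum_iz_i=1. \tag{6}$$
The target efforts are $x_i=Xz_i$. The matrix is
$$\delta_{ii}=P_i+\frac{Xx_i^{\sigma-1}}{1-z_i},\qquad \delta_{ij}=\frac{P_i(1-z_i)}{\sum_{k\in T_i\setminus\{i\}}z_k}\quad\text{for }j\in T_i\setminus\{i\}, \tag{7}$$
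with all other entries zero. Each recruiter thus receives a single commission rate on the tasks completed below her.

We record some estimates. Below, $K=(\log n)^\kappa$, and $o(1)$ tends to zero as $n_0\to\infty$, uniformly over forests with $n\ge n_0$. Call $i$ *regular* if $w_i=1$. Any other agent has $Q_T(i)>1/K$, so at most $K$ agents are not regular, by Lemma III.2. Every agent has $w_i\ge1/K$.

Regular agents all have the largest share $z_{\max}$, so $1/n\le z_{\max}\le1/(n-K)$. Since $\psi(z)/z$ is increasing, $z_i\ge w_iz_{\max}$. Together with (6), this gives
$$\frac1{Kn}\le z_i\le\frac2n,\qquad x_i^\sigma=(1-o(1))\frac{\rho w_i}{n}\le\frac\rho n . \tag{8}$$
Consequently $X=(1-o(1))\,n(\rho/n)^{1/\sigma}$, which tends to infinity. Also $Xx_i^{\sigma-1}\le\rho$ for all agents, and $Xx_i^{\sigma-1}=\rho-o(1)$ for regular agents.

**Lemma III.4.** *The matrix (7) satisfies $\eta:=\max_v\sum_{i\ne v}\delta_{iv}=o(1)$. For large $n_0$, its column sums are at most one.*

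**Proof:** Fix $v$. For each proper ancestor $i$ of $v$, let $T^i$ attain the maximum in (5). Put $m_i=|T^i|$, $d_i=n-m_i\le s_i-1$ and $\omega_i=\omega_{T^i}(i)\le w_i$. Then
$$P_i\le\frac{s_i-1}{n}\,e_i,\qquad e_i:=\frac{\omega_i\,d_i}{m_i(s_i-1)}+\frac1{(n_0+n-s_i)^2}. \tag{9}$$

***Step 1: the $e_i$ sum to $o(1)$.*** The ancestors have distinct $s_i$, so the second terms of the $e_i$ sum to at most $2/n_0$. We split the first terms into two groups.

Suppose $T^i$ deletes $v$. The first term is then at most $(\log m_i)^{-\kappa\theta}Q_{T^i}(i)^{-\theta}/m_i$. Group these ancestors according to $2^l\le m_i<2^{l+1}$. By Lemma III.3, their total is at most
$$2A\sum_{l\ge\lfloor\log_2n_0\rfloor}(l\log2)^{-\kappa\theta},$$
which is $o(1)$ because $\kappa\theta>1$.

Suppose $T^i$ keeps $v$. The sets deleted by such ancestors are disjoint. So at most one of them has $d_i>n/2$, and she contributes at most $1/n_0$. For any other, let $i'$ be the child of $i$ on the path to $v$. Then $d_i\le s_i-1-s_{i'}$, and the first term is at most
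$$\frac2n\Big(1-\frac{s_{i'}}{s_i}\Big)\le\frac2n\log\frac{s_i}{s_{i'}} .$$
These bounds telescope to at most $2(\log n)/n$.

***Step 2: the commissions.*** If $s_i-1\ge2K$, at least half of the proper descendants of $i$ are regular. The denominator in (7) is then at least $(s_i-1)/(2n)$, so $\delta_{iv}\le2e_i$.

At most $2K$ ancestors have $s_i-1<2K$. For these, $m_i\ge n-s_i\ge n/2$, so $e_i\le3/n$. By (8), $\delta_{iv}\le Ke_i\le3K/n$. Hence
$$\sum_{i\ne v}\delta_{iv}\le2\sum_ie_i+\frac{6K^2}n=o(1).$$
Finally, $P_v\le V_v\le2/n_0$ gives $\delta_{vv}\le\rho+o(1)$, and $\rho<1$. ∎

**Lemma III.5.** *For large $n_0$, the target profile $x$ is the unique PSNE of (7), and $u_i(x)=V_i$.*

**Proof:** ***Step 1: existence.*** We have $X-x_i>\lambda$ and $\sum_{j\ne i}\delta_{ij}x_j=P_i(X-x_i)$. So an agent $i$ who chooses effort $y$ obtains
$$P_i+(\delta_{ii}-P_i)\frac{y}{y+X-x_i}-\frac{y^\sigma}\sigma .$$
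This is concave in $y$. By (7) its derivative vanishes at $y=x_i$, and by (6) its value there is $P_i+r_i=V_i$.

***Step 2: every PSNE has a stable queue.*** Let $x'$ be a PSNE with total $X'$, and suppose $X'\le\lambda$. Regular agents have $\delta_{ii}\ge\rho/2$, and at most $4/\rho$ agents have $W_i(x')>\rho/4$. By (1), at least $n-K-4/\rho$ agents satisfy $\lambda(x_i')^{\sigma-1}\ge\rho/4$. For large $n_0$ this forces $X'>\lambda$, a contradiction.

***Step 3: uniqueness.*** Put $z_i'=x_i'/X'$. Condition (1) now reads
$$(X')^\sigma(z_i')^{\sigma-1}+\sum_j\delta_{ij}z_j'\ge\delta_{ii}, \tag{10}$$
with equality if $z_i'>0$. The pair $(X,z)$ satisfies it with equality for all $i$.

Let $\phi_i(t)=X^\sigma t^{\sigma-1}+\delta_{ii}t$. For large $n_0$ we have $|\phi_i(t)-\phi_i(z_i)|\ge|t-z_i|$ on $[0,1]$. Indeed, for $\sigma\le2$ the difference quotient is at least $(\sigma-1)X^\sigma$. For $\sigma>2$ it is at least $X^\sigma z_i^{\sigma-2}=x_i^\sigma/z_i^2\ge\rho n/(8K)$.

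Let $D=\sum_i(z_i'-z_i)^+=\sum_i(z_i-z_i')^+$. If $X'\ge X$, then for each $i$ with $z_i'>z_i$, equality in (10) gives
$$z_i'-z_i\le\phi_i(z_i')-\phi_i(z_i)\le\sum_{j\ne i}\delta_{ij}(z_j-z_j')^+ .$$
If $X'\le X$, then for each $i$ with $z_i'<z_i$, (10) gives
$$z_i-z_i'\le\phi_i(z_i)-\phi_i(z_i')\le\sum_{j\ne i}\delta_{ij}(z_j'-z_j)^+ .$$
In either case, summing over these $i$ yields $D\le\eta D$. Hence $z'=z$, and (10) then gives $X'=X$. ∎

**Theorem III.6 (Above the Critical Exponent).** *Let $\sigma>1$, $\lambda>0$, $\varepsilon\in(0,1)$ and $\kappa>\kappa^*$. There are an integer $n_0$ and a recruiting, path based mechanism, which pays nothing when $n<n_0$, such that on every forest with $n\ge n_0$ agents:*

1. *the PSNE is unique and the queue is stable;*
2. *the mechanism is strictly recruiting;*
3. *at most $(\log n)^\kappa$ agents shirk.*

**Proof:** Lemmas III.4 and III.5 give feasibility, item 1, and $U_i(T)=V_i$. Since $\rho>(1-\varepsilon)^\sigma$, (8) shows that regular agents do not shirk. This is item 3.

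Let $T'\ne T$ be a pruning at $i$. If it is not admissible, then $U_i(T')=0<V_i$. Suppose it is admissible. Every admissible pruning of $T'$ at $i$ is also one of $T$, so the first term of (5) does not increase in passing to $T'$. The second term strictly decreases, because $n-s_i$ is unchanged and $s_i$ falls. This proves item 2. On forests with fewer than $n_0$ agents all utilities are zero, so the mechanism is recruiting there too. ∎

By Lemma III.1(b), the total effort is at least $(1-\varepsilon)(1-(\log n)^\kappa/n)$ times the largest total effort in any PSNE of any matrix.

**We now turn to the converse.** We first extract from a mechanism with few shirkers a good rule for guessing the tip of a growing tree. We then show that no such rule exists.

A *binary tree* here is ordered, and each of its nodes has zero or two children. Nodes are named by their addresses in $\{0,1\}^*$, so mechanisms that use names are covered. A *pointed tree* $(B,v)$ is a binary tree with a marked leaf. Let $B^u$ be $B$ with the proper descendants of $u$ deleted. The *history* of $(B,v)$ consists of the pairs $(B^u,u)$, where $u$ runs over the non-root nodes on the path to $v$, including $v$.

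A *guess of order $M$* is a function $G(B,v)>0$ on pointed trees with $2,\dots,M$ leaves, such that $\sum_vG(B,v)\le1$ for each $B$. Its *$\theta$-cost* is the maximum, over these pointed trees, of the sum of $G^{-\theta}$ along the history.

**Lemma III.7.** *Let $\sigma>1$, $\kappa>0$ and $\theta=1/\kappa$. Suppose a recruiting mechanism has at most $C_1(\log n)^\kappa$ shirkers on every tree with $n\ge2$ agents. Then for every $M\ge2$ there is a guess of order $M$ with $\theta$-cost $O(M(\log M)^{2+\theta})$.*

**Proof:** ***Step 1: the budget along a path.*** Put $c=(1-1/\sigma)(1-\varepsilon)^\sigma/2$. By Lemma III.1(a), an agent who does not shirk in a tree of size $n\ge2$ has utility at least $c/n$. Equilibrium utilities are nonnegative and sum to at most one. Moreover $U_u(B)\ge U_u(B^u)$. So the history of any pointed tree satisfies
$$\sum_{u\text{ does not shirk in }B^u}\frac{c}{|B^u|}\le1. \tag{11}$$

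***Step 2: a rule for each scale.*** For a pointed tree $S$, let $S*B$ be obtained by replacing its marked leaf with $B$. Say that $S$ *catches* $(B,v)$ if $v$ shirks in $S*B$. Fix an integer $l\ge0$ and let $J=\lceil\exp(2^l)\rceil$.

We claim that some $S_l$ with at most $JM$ leaves catches all but at most $2M/(c2^l)$ pairs in the history of every pointed tree with at most $M$ leaves.

Suppose not. Start from a single node and graft $J$ times. Each time, use a pointed tree that violates the claim for the current tree, and keep its mark as the new mark. After $j$ grafts the tree has at most $jM$ leaves and fewer than $2jM$ nodes. So, in the history of the final tree, the $j$th graft contributes more than $1/(j2^l)$ to (11). The total exceeds $2^{-l}\log J\ge1$. This contradiction proves the claim.

If $B$ has $2,\dots,M$ leaves, then $S_l*B$ has at most $2(J+1)M\le4M\exp(2^l)$ nodes. Thus $S_l$ catches at most
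$$k_l=C_1\big(2^{l+1}\log(4M)\big)^\kappa$$
leaves of $B$.

***Step 3: combining the scales.*** Let $L=O(\log M)$ be the least $l$ with $2M/(c2^l)<1$. Each pointed tree with $2,\dots,M$ leaves belongs to its own history, so $S_L$ catches all of them. Let $\ell(B,v)$ be the least $l$ for which $S_l$ catches $(B,v)$, and set
$$G(B,v)=\frac1{(L+1)\,k_{\ell(B,v)}} .$$
This is a guess. A history contains at most $4M/(c2^l)$ pairs with $\ell=l$. For $l\ge1$ this holds because $S_{l-1}$ does not catch them, and for $l=0$ because a history has fewer than $M$ pairs. Since $\kappa\theta=1$, the $\theta$-cost is at most
$$(L+1)^\theta\sum_{l=0}^L\frac{4M}{c2^l}\,k_l^\theta=O\big(M(\log M)^{2+\theta}\big).\qquad ∎$$

**Lemma III.8.** *For each $\theta\in(\theta^*,1)$ there are $\beta,c'>0$ such that every guess of order $M\ge2$ has $\theta$-cost at least $c'M^{1+\beta}$.*

**Proof:** We grow a random tree whose side branches imitate its growing branch. Put $\tau=1/(1+\theta)$. For $\alpha\in(0,1)$, to be chosen later, define $f_m$ by
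$$\sum_{m\ge1}f_m\xi^m=1-(1-\xi)^\alpha .$$
This is the Sibuya distribution. The $f_m$ are positive, sum to one, and satisfy $f_m\sim\alpha m^{-1-\alpha}/\Gamma(1-\alpha)$.

***Step 1: the random tree.*** Define the following quantities by induction on the number $m$ of leaves of $B$:
$$\nu(B,v)=\prod_{D}\frac{\mu(D)}2,\qquad Y(B)=\Big(\sum_v\nu(B,v)^\tau\Big)^{1/\tau},$$
$$Y_m=\sum_{B\text{ with }m\text{ leaves}}Y(B),\qquad\mu(B)=f_m\frac{Y(B)}{Y_m}.$$
The product runs over the subtrees $D$ hanging off the path to $v$, which have fewer than $m$ leaves. The empty product is $1$. Thus $\mu$ is a probability distribution on binary trees.

Start with one marked node, and repeatedly give the marked leaf two children. A fair coin selects one child as the new marked leaf. The other becomes the root of an independent tree with law $\mu$. This process visits $(B,v)$ with probability $\nu(B,v)$.

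The visited states with $2,\dots,M$ leaves form a single history, possibly empty. Hence the $\theta$-cost of a guess $G$ is at least the expectation $\sum_{B,v}\nu(B,v)G(B,v)^{-\theta}$. Since $\theta\tau=1-\tau$, Hölder's inequality gives, for each $B$,
$$\sum_v\nu^\tau\le\Big(\sum_v\nu\,G^{-\theta}\Big)^\tau\Big(\sum_vG\Big)^{1-\tau}.$$
The $\theta$-cost is therefore at least $\sum_{m=2}^MY_m$. It suffices to show that $Y_m$ is at least a positive constant times $m^\beta$.

***Step 2: a closed recursion.*** Suppose the two subtrees below the root of $B$ are $B_1$ and $B_2$, with $a$ and $b$ leaves. Then
$$Y(B)^\tau=\Big(\frac{\mu(B_2)Y(B_1)}2\Big)^\tau+\Big(\frac{\mu(B_1)Y(B_2)}2\Big)^\tau .$$
By the choice of $\mu$, this factors as
$$Y(B)=\frac12\,\frac{Y(B_1)}{Y_a}\,\frac{Y(B_2)}{Y_b}\,\big[(f_bY_a)^\tau+(f_aY_b)^\tau\big]^{1/\tau}.$$
Summing over $B_1$ and $B_2$ gives, for $m\ge2$,
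$$Y_m=\Phi_m(Y):=\frac12\sum_{a+b=m}\big[(f_bY_a)^\tau+(f_aY_b)^\tau\big]^{1/\tau},$$
where $a,b\ge1$. The map $\Phi_m$ is increasing and homogeneous of degree one in $Y_1,\dots,Y_{m-1}$. Using the identity
$$(u^\tau+w^\tau)^{1/\tau}=u\big(1+(w/u)^\tau\big)^\theta+w\big(1+(u/w)^\tau\big)^\theta$$
and the symmetry between $a$ and $b$, we can also write
$$\Phi_m(y)=\sum_{a+b=m}f_by_a\Big(1+\Big(\frac{f_ay_b}{f_by_a}\Big)^\tau\Big)^\theta. \tag{12}$$

***Step 3: a growing subsolution.*** For $\beta>0$, define $y_m$ by $\sum_{m\ge1} y_m\xi^m=\xi(1-\xi)^{-1-\beta}$. Then $y_m\sim m^\beta/\Gamma(1+\beta)$. Multiplying the generating function by $(1-\xi)^\alpha$ gives
$$y_m-\sum_{a+b=m}f_by_a\sim\frac{m^{\beta-\alpha}}{\Gamma(1+\beta-\alpha)}. \tag{13}$$
Each term of (12) is at least $f_by_a$. Taking Riemann sums of the differences, with $t=a/m$ restricted to compact subintervals of $(0,1)$, yields
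$$\liminf_{m\to\infty}m^{\alpha-\beta}\Big(\Phi_m(y)-\sum_{a+b=m}f_by_a\Big)\ge\frac{\alpha\,H(\alpha,\beta)}{\Gamma(1-\alpha)\Gamma(1+\beta)}, \tag{14}$$
where
$$H(\alpha,\beta)=\int_0^1\frac{t^\beta}{(1-t)^{1+\alpha}}\Big[\Big(1+\Big(\frac{1-t}t\Big)^{\tau(1+\alpha+\beta)}\Big)^\theta-1\Big]dt .$$

The substitution $y=t/(1-t)$ shows that $H(1,0)=I(\theta)$, which exceeds $1$. By Fatou's lemma, we can fix $\alpha<1$ with $\alpha H(\alpha,0)>1$. By Fatou's lemma again, we can then fix $\beta>0$ with
$$\alpha H(\alpha,\beta)>\frac{\Gamma(1-\alpha)\Gamma(1+\beta)}{\Gamma(1+\beta-\alpha)},$$
because the right side tends to $1$ as $\beta\to0$.

Comparing (13) and (14) gives $\Phi_m(y)\ge y_m$ for all $m$ beyond some $m_0\ge1$. Choose $c_1>0$ with $Y_m\ge c_1y_m$ for $m\le m_0$. Monotonicity and homogeneity of $\Phi_m$ extend this inequality to all $m$ by induction. ∎

**Theorem III.9 (Below the Critical Exponent).** *Let $\sigma>1$, $\lambda>0$, $\varepsilon\in(0,1)$ and $0<\kappa<\kappa^*$. For every recruiting mechanism, path based or not, there are arbitrarily large $n$ and trees with $n$ agents on which more than $(\log n)^\kappa$ agents shirk.*

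**Proof:** It suffices to treat $\kappa>1$, so that $\theta=1/\kappa\in(\theta^*,1)$. If the statement fails, the hypothesis of Lemma III.7 holds for some $C_1$. For large $M$, its conclusion contradicts Lemma III.8. ∎

**Corollary III.10.** *Let $\sigma>1$ and $\gamma\in(0,1]$. No mechanism that always has $\delta_{ii}\ge\gamma$ is recruiting. In particular, the geometric rules of [1], [3] are not.*

**Proof:** At most $2/\gamma$ agents have $W_i>\gamma/2$. For large $n$, (1) and Lemma III.1(b) show that every other agent satisfies
$$x_i^{\sigma-1}\ge\frac{\gamma}{2n\bar x_n}\ge\frac\gamma2\,\bar x_n^{\sigma-1}.$$
With $1-\varepsilon=(\gamma/2)^{1/(\sigma-1)}$, the number of shirkers is bounded. Theorem III.9 now applies. ∎

**Next we consider linear costs.** Here competition reduces the surplus of an agent to order $1/n^2$, so the obligations along a chain are summable. The free riding found in [3] can then be removed on large forests, if shares may depend on subtree sizes.

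**Theorem III.11 (Linear Costs).** *Let $\sigma=1$, $R>C$ and $\varepsilon\in(0,1)$. The conclusions of Theorem III.6 hold with no shirkers. Moreover, all agents exert the same effort.*

**Proof:** In our units $\lambda<1$. Fix $\rho\in(\max(\lambda,1-\varepsilon),1)$. Let $T^i$ be a smallest admissible pruning at $i$, of size $m_i$. Use the mechanism above with $r_i=\rho/n^2$, and with the first term of (5) replaced by $\rho/m_i^2$. Then (6) and (7) give $z_i=1/n$, $x_i=\rho\bar x_n$ and $\delta_{ii}=P_i+\rho$.

Since $m_i^{-2}-n^{-2}\le2(n-m_i)/(nm_i^2)$, inequality (9) holds with $\omega_i=2/m_i\le1$. By (3), the ancestors whose prunings delete $v$ have distinct $m_i$. Their first terms in (9) therefore sum to at most $\sum_{m\ge n_0}2/m^2=o(1)$. The rest of Step 1 of Lemma III.4 is unchanged, and equal shares give $\delta_{iv}\le e_i$. So $\eta=o(1)$ and the column sums are at most $\rho+o(1)$.

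For large $n_0$ we have $X-x_i=\rho(1-1/n)^2>\lambda$, so Step 1 of Lemma III.5 applies. In any PSNE some agent has $W_i\le1/n$, and (1) gives $\max(X',\lambda)\ge\rho-1/n>\lambda$. Hence $X'>\lambda$. Each $\phi_i$ has slope at least $\rho$, so Step 3 of that lemma gives $\rho D\le\eta D$, and uniqueness follows.

Finally, an admissible pruning at $i$ cannot decrease $m_i$. The recruiting properties follow as in Theorem III.6. ∎

Both mechanisms extend to an arbitrary directed network of invitations, whose participants are the agents reachable from the platform. Say that $i$ *dominates* $j$ if every path from the platform to $j$ visits $i$. This is the ancestor relation of a forest, the *dominator forest*.

**Corollary III.12.** *Apply the mechanism of Theorem III.6 or III.11 to the dominator forest. Its effort guarantees hold, and no agent gains by withholding invitations.*

**Proof:** The effort guarantees hold for every forest. For the incentives, we may assume that at least $n_0$ agents remain after the deviation. The first term of $V_i$ is a maximum over the sizes of admissible prunings at $i$. The value for a given size depends only on the numbers $n-s_j$, where $j$ is $i$ or an ancestor of $i$.

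Suppose $i$ withholds some invitations. Simple paths to $i$ are unaffected, so her chain of ancestors is unchanged. If $j$ is $i$ or one of these ancestors, then paths avoiding $j$ also avoid $i$. So $n-s_j$ is unchanged.

Let $k$ be a child of $i$ in the old forest. Every agent of $T_k$ is reachable from $k$ without visiting $i$. Hence $T_k$ either disappears entirely, or survives entirely and is still dominated by $k$. The subtree of each new child of $i$ is thus a union of old subtrees $T_k$, and the set of pruning sizes can only shrink. Since $s_i$ cannot increase, neither term of $V_i$ increases. ∎

**In summary,** on large forests recruiting is compatible with nearly maximal total effort for every $\sigma>1$, and for $\sigma=1$ when $R>C$. With linear costs everyone can work. With strictly convex power costs some agents must shirk in the worst case, and the critical exponent for their number is $\kappa^*$.

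## IV. Numerical Results

Evaluating (2) gives the following values.

| $\theta$ | 0.20 | 0.22 | 0.2267 | 0.23 | 0.25 |
|---|---|---|---|---|---|
| $I(\theta)$ | 0.845 | 0.960 | 1.000 | 1.020 | 1.146 |

Thus $\theta^*\approx0.227$ and $\kappa^*\approx4.41$, and the score uses the power $p\approx1.63$.

Two trees illustrate the mechanism for $\sigma>1$. In a star, every score is $O(n^{-p})$, so nobody shirks when $n$ is large. In a chain, the agent with subtree size $s$ has score
$$s^{-p}\prod_{j=s}^{n-1}(1+j^{-p})^{-1}=\Theta(s^{-p}).$$
So only the last $(\log n)^{\kappa/p}$ agents of the chain can shirk. In [3], by contrast, it is the agents with large passive rewards who stop working.

These results are asymptotic. We have not optimized $n_0$, and the value that the proof supplies for $\sigma>1$ is far too large for direct use.

## V. Conclusions

We studied whether a crowd sensing platform with a fixed reward per task can make agents both recruit and work. For identical agents with a known strictly convex power cost, it cannot keep everyone at work on all large trees. It can keep all but $(\log n)^\kappa$ agents at work if $\kappa>\kappa^*\approx4.41$, and it cannot if $\kappa<\kappa^*$. The exponent comes from the problem of guessing where a tree will grow, which is why it does not depend on the cost exponent. With linear costs and $R>C$, no agent needs to shirk in a large crowd. The boundary case $\kappa=\kappa^*$ is left open, and we have not addressed privately known costs or false identities.

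## References

[1] G. Pickard, W. Pan, I. Rahwan, M. Cebrian, R. Crane, A. Madan, and A. Pentland, "Time-critical social mobilization," *Science*, vol. 334, pp. 509–512, 2011.

[2] Y. Emek, R. Karidi, M. Tennenholtz, and A. Zohar, "Mechanisms for multi-level marketing," in *Proc. ACM EC*, 2011.

[3] K. Kandhway and B. Kotnis, "Game theoretic analysis of tree based referrals for crowd sensing social systems with passive rewards," arXiv:1601.07505, 2016.

[4] S. Nath and B. Narayanaswamy, "Game theoretic analysis of production-management effort distribution in organizational networks," arXiv:1302.3045.

[5] M. Babaioff, S. Dobzinski, S. Oren, and A. Zohar, "On Bitcoin and red balloons," in *Proc. ACM EC*, 2012.

[6] J. Chen and B. Li, "Maximal information propagation via lotteries," arXiv:2110.10606, 2021.

[7] H. Shi, Y. Zhang, Z. Si, L. Wang, and D. Zhao, "Maximal information propagation with budgets," arXiv:1912.04056, 2019.

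[8] J. Zheng, X. Ge, B. Li, and D. Zhao, "Sybil-proof mechanism for information propagation with budgets," arXiv:2405.14293, 2024.

[9] Q. Shi and D. Hao, "Social sourcing: Incorporating social networks into crowdsourcing contest design," arXiv:2112.02884, 2021.

[10] B. Li, D. Hao, D. Zhao, and T. Zhou, "Mechanism design in social networks," in *Proc. AAAI*, 2017.

[11] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, pp. 99–105, 1996.

[12] S. Bubeck, L. Devroye, and G. Lugosi, "Finding Adam in random growing trees," arXiv:1411.3317, 2014.

[13] G. Tullock, "Efficient rent seeking," in *Toward a Theory of the Rent-Seeking Society*, Texas A&M University Press, 1980.
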